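# THE HESSIAN TEST FOR GENERALIZED CONVEXITY, WITHOUT CURVATURE ASSUMPTIONS

Claude

*Autonomous unpublished manuscript*

## Abstract

A function is $\mathscr F$-convex when every point of its graph carries a support from the family $\mathscr F$. We consider nondegenerate $C^3$ families with $n+1$ parameters, on a bounded set $S\subset R^n$ that is the interior of its closure. Semidefiniteness of the generalized Hessian characterizes $\mathscr F$-convexity, for data regular up to the boundary, if and only if $S$ is convex with respect to every member of $\mathscr F$. Neither the Ma–Trudinger–Wang condition nor injectivity of the generalized gradient is assumed. Under growth conditions the test also holds in $R^n$, where the original criterion of Ben-Tal and Ben-Israel is shown to need correction.

## Introduction

Consider a family $\mathscr F$ of functions of $n$ variables whose members are determined by their value and gradient at any one point. The generalized Hessian $H(x)$ of a function $f$ is the Hessian of $f$ minus that of the member tangent to $f$ at $x$. If $f$ is $\mathscr F$-convex, then $H\ge0$.

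This paper is about the converse. Theorem 5.5 of Ben-Tal and Ben-Israel (1976) asserts it in $R^n$ when $H>0$ and the $\mathscr F$-gradient is one to one and proper. Later results, from the theory of optimal transportation, allow $H\ge0$ and dispense with injectivity. They assume that the domain is convex in a generalized sense, and that $\mathscr F$ satisfies the curvature condition A3w of Ma, Trudinger and Wang. We show that, for data regular up to the boundary of a bounded set, the curvature condition can be dropped and the convexity of the domain cannot.

Sections 2 and 3 fix the terminology and the nondegeneracy requirements, and discuss earlier work.

Section 4 passes from local to global supports, for functions that need not be differentiable. The domain is bounded and convex with respect to the tangent members, whose parameters stay in a compact set.

Section 5 deduces the Hessian test under the same assumptions, and proves that convexity of the domain is necessary. Theorems 5.1 and 5.2 are the principal results.

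Section 6 treats $R^n$. An example shows that the theorem of 1976 is false as stated for $n\ge2$. Theorem 6.3 replaces it. Under growth conditions, and for families with one to one charts (§3.2), it requires only $H\ge0$.

## 2. Supports and tangents: definitions and examples

**2.1 DEFINITIONS.** Let $X\subset R^n$ and $\Theta\subset R^n\times R$ be open. Points of $\Theta$ are written $\theta=(x^*,\xi^*)$, and for fixed $x^*$ the admissible $\xi^*$ are assumed to form an interval. Let $\mathscr F=\{F(\theta;\cdot):\theta\in\Theta\}$ be a family of differentiable functions on $X$, and let $f$ be a real function on an open set $S\subset X$.

A member of $\mathscr F$ *supports* $f$ at $x$ if it equals $f$ at $x$ and does not exceed $f$ in $S$. If there is a support at every point, $f$ is *$\mathscr F$-convex in $S$*. It is *strictly* so if these supports can be chosen to meet $f$ only once. These notions are those of Ben-Tal and Ben-Israel (1976).

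Let $\partial f(x)$ be the set of $p$ such that
$$f(x')\ge f(x)+\langle p,x'-x\rangle-o(|x'-x|)\qquad(x'\to x).$$
We call $\theta$, or $F(\theta;\cdot)$, *tangent to $f$ at $x$* if
$$F(\theta;x)=f(x),\qquad F_x(\theta;x)\in\partial f(x).$$
The set of parameters tangent at some point of $S$ is $\Theta_f$. We write $f\approx\mathscr F$ if every $p\in\partial f(x)$, $x\in S$, is the gradient of a member tangent at $x$.

**2.2 EXAMPLE.** We call a family *additive* if
$$F(\theta;x)=\phi(x^*,x)-\xi^*. \tag{2.1}$$
The choice $\phi=\langle x^*,x\rangle$ gives ordinary convexity, and $\phi=-c$ gives the $c$-convexity of optimal transportation. Families not of this form occur in geometric optics, where $F$ is called a generating function (Trudinger (2014)).

## 3. Requirements on $\mathscr F$ and $S$

**3.1 THE CLASS $\mathbf G$.** We write $\mathscr F\in\mathbf G$ if

(G1) $F\in C^2(\Theta\times X)$ and $m:=-F_{\xi^*}>0$;

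(G2) for each $x\in X$, the mapping $\theta\mapsto(F(\theta;x),F_x(\theta;x))$ is one to one and has a nonsingular Jacobian.

These are jointly smooth versions of the classes $\mathbf C$ and $\mathbf A_1$ of Ben-Tal and Ben-Israel, except that the range in (G2) may depend on $x$. **From now on $\mathscr F\in\mathbf G$.** Then
$$(\theta,x)\mapsto (x,F(\theta;x),F_x(\theta;x)) \tag{3.1}$$
is a $C^1$ diffeomorphism onto an open set.

If $f\in C^2(S)$ and $f\approx\mathscr F$, there is thus a unique tangent parameter $\theta_f(x)=(x_f^*(x),\xi_f^*(x))$, and it is $C^1$ in $x$. The mapping $x_f^*$ is the *$\mathscr F$-gradient*, and
$$H(x)=f_{xx}(x)-F_{xx}(\theta_f(x);x)$$
is the *generalized Hessian*. We write $H\ge0$ and $H>0$ for positive semidefinite and positive definite.

A support at $x$ must be $F(\theta_f(x);\cdot)$, so $\mathscr F$-convexity implies $H\ge0$. Two distinct members with the same $x^*$ are strictly ordered, so they cannot both be supports. Hence strict $\mathscr F$-convexity implies that $x_f^*$ is one to one. Both facts are due to Ben-Tal and Ben-Israel (1976, Theorem 5.1(a) and Corollary 4.4).

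**3.2 CONVEX SETS.** The *chart* associated with $\theta$ is
$$Q(\theta;x)=F_{x^*}(\theta;x)/m(\theta;x).$$
Thus $F_\theta=m\,(Q,-1)$, and the Jacobian matrix $Q_x$ satisfies
$$m\,Q_x^T=F_{xx^*}+F_{x\xi^*}Q^T. \tag{3.2}$$
If $Q_x^Tv=0$, then $(v,\langle Q,v\rangle)$ is in the kernel of the Jacobian in (G2). Hence $Q_x$ is nonsingular.

We call $S$ *$\theta$-convex* if $Q(\theta;\cdot)$ maps $S$ one to one onto a convex set. This notion comes from Ma, Trudinger and Wang (2005) and Trudinger (2014). For a fixed point $z$ put
$$V(\theta;x)=Q_x(\theta;x)^{-1}\big(Q(\theta;z)-Q(\theta;x)\big). \tag{3.3}$$
For the affine family, $Q=x$ and $V=z-x$.

The next lemma describes how the value of a member at $z$ changes when the member is tilted about the point of its graph over $x$.

**3.3 LEMMA.** *Let $\dot\theta=(\dot x^*,\dot\xi^*)$ satisfy $F_\theta(\theta;x)\dot\theta=0$, and put $b=F_{x\theta}(\theta;x)\dot\theta$. Then*
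$$\dot\xi^*=\langle Q(\theta;x),\dot x^*\rangle,\qquad b=m(\theta;x)\,Q_x(\theta;x)^T\dot x^*, \tag{3.4}$$
$$F_\theta(\theta;z)\dot\theta=m(\theta;z)\langle Q(\theta;z)-Q(\theta;x),\dot x^*\rangle=\frac{m(\theta;z)}{m(\theta;x)}\langle V(\theta;x),b\rangle. \tag{3.5}$$

PROOF. The first equalities in (3.4) and (3.5) follow from $F_\theta=m(Q,-1)$. The second ones then follow from (3.2) and (3.3). □

**3.4 NOTES.** Using (3.1), write $F_{xx}=A(x,F,F_x)$. Condition A3w requires $\langle A(x,u,p)v,v\rangle$ to be convex in $p$ along segments orthogonal to $v$.

The local-to-global theorems closest to ours all assume A3w and a convex domain. For additive families see Trudinger and Wang (2009a, §2.5) and Villani (2009, Theorem 12.46). Solutions of the second boundary value problem, whose $\mathscr F$-gradient is a diffeomorphism, are treated in Trudinger and Wang (2009b, §6). For generating functions see Trudinger (2014, Lemma 2.1; 2021, Lemma 2.1) and, under $C^2$ smoothness only, Loeper and Trudinger (2025, Theorem 3.2). Several of these results ask less than we do at the boundary.

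Those proofs fix a member of $\mathscr F$ and study its difference with $f$. We fix $z$ and move the point of tangency instead, as is customary in the theory of incentives (see McAfee and McMillan (1988)). The point follows the field (3.3), whose chart changes with the tangent member. By (3.5), the value at $z$ then changes at a rate proportional to $\langle HV,V\rangle$, and no curvature term appears.

## 4. Local conditions for $\mathscr F$-convexity

In this section $S$ is bounded and open, and $\bar S\subset X$. We begin by showing that $V$ points into $S$.

**4.1 LEMMA.** *Let $z\in S$ and let $\Theta_0\subset\Theta$ be compact. There is $c>0$ with the following property. If $\theta\in\Theta_0$, $S$ is $\theta$-convex, $w\in S$, and $a$ is a point of $\partial S$ nearest to $w$, then*
$$\langle V(\theta;a),\nu\rangle\ge c,\qquad \nu=(w-a)/|w-a|.$$

PROOF. The mapping $(\theta,x)\mapsto(\theta,Q(\theta;x))$ is open. By compactness there is $r>0$ such that $Q(\theta;S)$ contains the closed ball of radius $r$ about $Q(\theta;z)$ for all $\theta\in\Theta_0$. Let $L$ be the maximum of $\|Q_x\|$ on $\Theta_0\times\bar S$.

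Fix $\theta$ as in the statement and omit it from the notation. Since $Q|_S$ is a homeomorphism onto its image, $Q(a)\notin Q(S)$. By separation there is a unit vector $e$ with
$$\langle e,Q(x)-Q(a)\rangle\ge0\qquad(x\in S),$$
and therefore $\langle e,Q(z)-Q(a)\rangle\ge r$.

If $\langle v,\nu\rangle>0$, then for small $t>0$ the point $a+tv$ lies in the open ball of radius $|w-a|$ about $w$, hence in $S$. So $\langle Q_x(a)^Te,v\rangle\ge0$ for all such $v$. It follows that $Q_x(a)^Te=\lambda\nu$ with $0<\lambda\le L$. Then
$$\lambda\langle\nu,V(a)\rangle=\langle e,Q(z)-Q(a)\rangle\ge r,$$
and we may take $c=r/L$. □

**4.2 THEOREM.** *Let $f$ be continuous in $S$, with $\partial f(x)\neq\emptyset$ for all $x\in S$, and let $f\approx\mathscr F$. Suppose that*

(a) *$\Theta_f$ lies in a compact set $\Theta_0\subset\Theta$;*

(b) *$S$ is $\theta$-convex for every $\theta\in\Theta_f$;*

(c) *whenever $\theta$ is tangent at $x$, we have $f(x')\ge F(\theta;x')-o(|x'-x|^2)$ as $x'\to x$.*

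*Then every tangent member $F(\theta;\cdot)$ supports $f$ in $S$. Moreover, $Q(\theta;\cdot)$ maps its contact set $\{x\in S:f(x)=F(\theta;x)\}$ onto a convex set.*

PROOF. Fix $z\in S$, and let $\theta_0$ be tangent at $x_0$. We must show that $F(\theta_0;z)\le f(z)$.

*Step 1: semiconvexity.* Choose constants with $\|F_{xx}\|<C$ and $|F_x|<M$ on $\Theta_0\times\bar S$. By (c), at each point the function $g=f+\frac C2|x|^2$ has an affine minorant that touches it there and is strict in a punctured neighbourhood. So $g$ minus an affine function cannot attain its maximum over a segment in $S$ at an interior point of that segment. Hence $g$ is convex on each ball in $S$. On such a ball $f$ is $M$-Lipschitz, because its subgradients are bounded by $M$, and
$$\langle p-p',x-x'\rangle\ge-C|x-x'|^2\qquad(p\in\partial f(x),\ p'\in\partial f(x')). \tag{4.1}$$

*Step 2: a parametrization of the tangent members.* We use the device of Minty (1962). Let $d$ be the distance to $R^n\setminus S$, and let $c$ be given by Lemma 4.1. Choose $0<\delta\le d(x_0)/2$ so that
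$$|V(\theta;x)-V(\theta;a)|\le c/3\qquad(\theta\in\Theta_0;\ x,a\in\bar S;\ |x-a|\le2\delta).$$
Then choose $\eta>0$ so that
$$\eta C\le\tfrac12,\qquad \eta M<\delta/8,\qquad \eta C\max_{\Theta_0\times\bar S}|V|\le c/3.$$

For $w\in U=\{d>\delta/2\}$ consider the equation
$$x+\eta p=w,\qquad p\in\partial f(x). \tag{4.2}$$
On the sphere $|x-w|=\delta/4$, the function $f(x)+|x-w|^2/(2\eta)$ exceeds its value at $w$. It therefore has a local minimum inside the sphere, which yields a solution of (4.2).

Every solution satisfies $|x-w|<\delta/8$. If $|w-w'|<\delta/4$, corresponding solutions $x,x'$ thus lie in one ball contained in $S$, and (4.1) gives $|x-x'|\le2|w-w'|$. So the solution $x(w),p(w)$ is unique and locally Lipschitz in $w$. By (3.1), the corresponding tangent parameter $\theta(w)$ is locally Lipschitz too. Put
$$k(w)=F(\theta(w);z).$$

*Step 3: an invariant compact set.* Consider in $U$ the equation
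$$\dot w=(I+\eta F_{xx})V, \tag{4.3}$$
with $F_{xx}$ and $V$ evaluated at $(\theta(w);x(w))$. The right side is continuous, so local solutions exist. Uniqueness will not be needed.

If $d(w)<\delta$, and $a,\nu$ are as in Lemma 4.1, then $|x(w)-a|\le2\delta$. Our choices give
$$\langle\dot w,\nu\rangle\ge c-c/3-c/3>0. \tag{4.4}$$
Suppose a solution starts in $K=\{d\ge\delta\}$ and is outside $K$ at time $t_1$. Let $t_2\in(0,t_1]$ minimize $d(w(t))$ on $[0,t_1]$, and let $a$ be a boundary point nearest to $w(t_2)$. Then $|w(t)-a|\ge|w(t_2)-a|$ for $0\le t<t_2$, contrary to (4.4). So solutions starting in the compact set $K$ remain there, and extend to all $t\ge0$.

*Step 4: $k$ is nondecreasing along solutions.* Along a solution, $x(t)$, $p(t)$ and $\theta(t)$ are locally Lipschitz. Let $t$ be a time at which they are differentiable, and put
$$h(s)=f(x(s))-F(\theta(t);x(s))=F(\theta(s);x(s))-F(\theta(t);x(s)).$$
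We have $h(t)=0$ and, by (c), $h(s)\ge-o((s-t)^2)$. Hence $h'(t)=F_\theta\dot\theta=0$. So Lemma 3.3 applies, with
$$b=F_{x\theta}\dot\theta=\dot p-F_{xx}\dot x.$$

Since $F_\theta\dot\theta=0$ at almost every time, $(f\circ x)'=\langle p,\dot x\rangle$ almost everywhere. Therefore
$$h(s)=\int_t^s\big\langle p(\sigma)-F_x(\theta(t);x(\sigma)),\,\dot x(\sigma)\big\rangle\,d\sigma .$$
The first factor is $(\sigma-t)b+o(|\sigma-t|)$, and $\dot x$ is locally bounded. Also
$$\int_t^s(\sigma-t)\dot x(\sigma)\,d\sigma=\int_t^s\big(x(s)-x(\sigma)\big)d\sigma=\tfrac12(s-t)^2\dot x(t)+o((s-t)^2).$$
Thus $h(s)=\frac12\langle b,\dot x(t)\rangle(s-t)^2+o((s-t)^2)$, and so $\langle b,\dot x\rangle\ge0$.

By (4.2), $\dot w=(I+\eta F_{xx})\dot x+\eta b$. Comparison with (4.3) gives
$$V=\dot x+\eta Nb,\qquad N=(I+\eta F_{xx})^{-1}>0. \tag{4.5}$$
Now (3.5) yields, for almost every $t$,
$$\dot k=\frac{m(\theta;z)}{m(\theta;x)}\langle V,b\rangle\ge\eta\,\frac{m(\theta;z)}{m(\theta;x)}\langle Nb,b\rangle\ge0. \tag{4.6}$$

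*Step 5: the maximum of $k$.* Start a solution at a point where $k$ attains its maximum over $K$. Then $k$ is constant along it, so $b=0$ almost everywhere by (4.6). By (3.4) the parameter $\theta$ is constant, and by (4.5) $\dot x=V$. Hence
$$Q(\theta;x(t))=Q(\theta;z)+e^{-t}\big(Q(\theta;x(0))-Q(\theta;z)\big). \tag{4.7}$$
By (b), $x(t)\to z$. Passing to the limit in $f(x(t))=F(\theta;x(t))$, we get $\max_Kk=F(\theta;z)=f(z)$.

The point $w_0=x_0+\eta F_x(\theta_0;x_0)$ lies in $K$, and $\theta(w_0)=\theta_0$. Therefore $F(\theta_0;z)\le f(z)$.

Finally, let $x_0$ and $z$ be any two contact points of a support $F(\theta_0;\cdot)$. Then $\theta_0$ is tangent at $x_0$, and $w_0$ maximizes $k$. By (4.7), the image of the contact set contains the segment from $Q(\theta_0;x_0)$ to $Q(\theta_0;z)$. □

For differentiable $f$, condition (c) holds as soon as $f$ has a local support at each point. At a corner, (c) concerns all tangent members, as does the local notion of Trudinger and Wang (2009a, §2.1). Loeper and Trudinger (2025) need only one local support at each point. Without A3w that is not enough, as the next example shows. Its mechanism is that of Loeper (2009).

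**4.3 EXAMPLE.** Let $n=2$, $S=\{|x|<1/4\}$ and
$$F=\langle x^*,x\rangle+(1-x_1^{*2})x_2^2-\xi^*.$$
This family is in $\mathbf G$. It violates A3w everywhere, since $A_{22}=2(1-p_1^2)$.

Its charts are $Q=(x_1-2x_1^*x_2^2,\,x_2)$. The function $(1/16-x_2^2)^{1/2}$ has second derivative at most $-4$, so $S$ is $\theta$-convex whenever $|x_1^*|\le1$. Now let
$$f(x)=\max\{|x_1|,\ (\max\{x_2,0\})^2-1/100\}.$$
Conditions (a) and (b) hold. At each point, one of the members $x_1$, $-x_1$, $x_2^2-1/100$ is a local support. The last of these is the only tangent member at $(0,1/5)$, and it exceeds $f$ at $(0,-1/5)$. So $f$ is not $\mathscr F$-convex.

## 5. Second order conditions in bounded sets

**5.1 THEOREM.** *Let $\mathscr F\in\mathbf G$, and let $S$ be bounded and open with $\bar S\subset X$. Let $f\in C^2(S)$ and $f\approx\mathscr F$. Suppose that $\Theta_f$ lies in a compact subset of $\Theta$, and that $S$ is $\theta$-convex for every $\theta\in\Theta_f$. Then:*

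(a) *$f$ is $\mathscr F$-convex in $S$ if and only if $H\ge0$ in $S$;*

(b) *if $H>0$ in $S$, then $f$ is strictly $\mathscr F$-convex and $x_f^*$ is one to one.*

PROOF. Necessity in (a) was noted in §3.1. If $H\ge0$, Taylor's formula gives condition (c) of Theorem 4.2, and sufficiency follows.

If $H>0$, every point of a contact set is isolated. Contact sets are connected by Theorem 4.2, so each is a single point. Injectivity follows from §3.1. □

We next determine the sets in which the test is valid. Let $\mathscr A(\bar S)$ denote the functions that are $C^2$, and satisfy $f\approx\mathscr F$, in some neighbourhood of $\bar S$.

**5.2 THEOREM.** *Let $\mathscr F\in\mathbf G$ with $F\in C^3(\Theta\times X)$. Let $S$ be bounded and equal to the interior of $\bar S\subset X$. The following are equivalent.*

(i) *$S$ is $\theta$-convex for every $\theta\in\Theta$.*

(ii) *Every $f\in\mathscr A(\bar S)$ with $H\ge0$ in $S$ is $\mathscr F$-convex in $S$.*

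(iii) *Every $f\in\mathscr A(\bar S)$ with $H>0$ in $\bar S$ is $\mathscr F$-convex in $S$.*

PROOF. Theorem 5.1 gives (i) ⇒ (ii), and (ii) ⇒ (iii) is trivial. Assume (iii). Fix $\theta_0$, and let $Q$ and $m$ be evaluated at $\theta_0$. They are $C^2$ functions of $x$.

Let $g$ be $C^2$ near $\bar S$, and let $Dg$, $D^2g$ denote its derivatives in the local coordinates $q=Q(x)$. We claim that if $D^2g>0$ on $\bar S$, then
$$g(x)\ge g(a)+\langle Dg(a),Q(x)-Q(a)\rangle\qquad(a,x\in\bar S). \tag{5.1}$$

To see this, put $f_\varepsilon=F(\theta_0;\cdot)+\varepsilon mg$. By (3.1), $f_\varepsilon\in\mathscr A(\bar S)$ for small $\varepsilon$, and its tangent parameter satisfies
$$\theta_\varepsilon(a)=\theta_0+\varepsilon\tau(a)+o(\varepsilon)$$
uniformly on $\bar S$. Here $\tau(a)$ is determined by the requirement that $r_a=mg-F_\theta(\theta_0;\cdot)\tau(a)$ vanish at $a$ together with its gradient. Since $F_\theta=m(Q,-1)$, this means that
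$$r_a(x)=m(x)\big[g(x)-g(a)-\langle Dg(a),Q(x)-Q(a)\rangle\big].$$
As $F\in C^3$, we have
$$f_\varepsilon-F(\theta_\varepsilon(a);\cdot)=\varepsilon r_a+o(\varepsilon) \tag{5.2}$$
in $C^2(\bar S)$, uniformly in $a$.

The Hessian of $r_a$ at $a$ is $m\,Q_x^T(D^2g)Q_x>0$. So $f_\varepsilon$ has $H>0$ on $\bar S$ for small $\varepsilon>0$. By (iii), the left side of (5.2) is nonnegative in $S$ when $a\in S$. Dividing by $\varepsilon$ and letting $\varepsilon\downarrow0$ proves (5.1) in $S$, and by continuity in $\bar S$.

*$Q$ is one to one on $\bar S$.* Suppose that $Q(a)=Q(x)$ with $a\ne x$. Take a smooth $\chi$ with $\chi(a)=1$ and $\chi(x)=0$. For small $\sigma>0$, the function $g=|Q|^2+\sigma\chi$ has $D^2g>0$ on $\bar S$, and it violates (5.1).

*The compact set $K=Q(\bar S)$ is convex.* Otherwise we can choose Cartesian coordinates $q=(q',q_n)$ and points $a,x\in\bar S$ with
$$0\notin K,\qquad Q(a)=(0,\alpha),\qquad Q(x)=(0,-\beta),\qquad\alpha,\beta>0.$$
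Let $\zeta(q')$ be smooth and equal to $1$ near $0$, with support so small that $\operatorname{supp}\zeta\times\{0\}$ misses $K$. (For $n=1$ take $\zeta=1$.) Put $\chi(q)=\zeta(q')$ for $q_n>0$, and $\chi(q)=0$ otherwise. Then $\chi$ is smooth near $K$. For small $\sigma>0$,
$$g=\big(|q'|^2+\sigma\chi(q)+\sigma^2q_n^2\big)\circ Q$$
has $D^2g>0$ on $\bar S$, because $D^2\chi$ has only $q'q'$ entries. But (5.1) reads $\sigma^2(\alpha+\beta)^2\ge\sigma$, which fails for small $\sigma$. (Related examples for ordinary convexity appear in Yan (2014).)

It remains to show that $Q(S)$ is the interior of $K$. It is open and contained in $K$. Conversely, let $a\in\bar S$ with $Q(a)$ interior to $K$. The continuous inverse of $Q|_{\bar S}$ agrees near $Q(a)$ with the local inverse of $Q$ at $a$. So $\bar S$ contains a neighbourhood of $a$, and $a\in S$. This proves (i). □

**5.3 COROLLARY.** *Let $X$ be a product of open intervals, possibly unbounded, and let $\mathscr F\in\mathbf G$ have the form*
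$$F=\sum_{i=1}^nF^i(x_i^*,x_i)-\xi^*.$$
*A function $f\in C^2(X)$ with $f\approx\mathscr F$ is $\mathscr F$-convex in $X$ if and only if $H\ge0$. It is strictly so if $H>0$.*

PROOF. Each $Q_i$ is a strictly monotone function of $x_i$ alone, so open boxes are $\theta$-convex for all $\theta$. Any two points of $X$ lie in a bounded open box with closure in $X$. Apply Theorem 5.1 there. □

For $\mathscr F\in\mathbf G$ this sharpens Corollary 6.7 of Ben-Tal and Ben-Israel (1976), and makes it independent of their Theorem 5.5.

## 6. Second order conditions in $R^n$

Here $S=X=R^n$. Theorem 5.5 of Ben-Tal and Ben-Israel (1976) concerns $C^2$ families, decreasing in $\xi^*$, for which $\theta\mapsto(F,F_x)$ is a bijection onto a set independent of $x$. It asserts that a $C^2$ function $f\approx\mathscr F$ is strictly $\mathscr F$-convex if $H>0$ and $x_f^*$ is one to one and proper.

Its proof infers that a local extremum which is the only critical point is a global extremum. That step needs control at infinity, which these hypotheses do not supply.

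**6.1 EXAMPLE.** Let $\chi$ be a smooth convex function on $R$, zero on $[0,\infty)$ and positive on $(-\infty,0)$. Put
$$\Omega=\{(s,r):s>0\text{ or }r>0\},\qquad P=R^2\setminus\{(t,0):t\le0\},$$
$$\omega(s,r)=\tfrac12(r^2-s^2)+\chi(r)\sqrt s,$$
the last term being read as $0$ when $r>0$. Then $\omega$ is smooth in $\Omega$, with $\omega_{rr}\ge1$ and $\omega_{ss}\le-1$.

The mapping $(s,r)\mapsto(s,\omega_r)$ is a diffeomorphism of $\Omega$ onto itself. The mapping $(s,r)\mapsto(-\omega_s,r)$ is a diffeomorphism of $\Omega$ onto $P$. Indeed, for fixed $r$, the increasing function $-\omega_s=s-\chi(r)/(2\sqrt s)$ has range $R$ if $r\ne0$, and range $(0,\infty)$ if $r=0$.

Define $g$ on $\Omega$ by $g(s,\omega_r)=r\omega_r-\omega$. At the point $(s,\omega_r)$,
$$\nabla g=(-\omega_s,r),\qquad g_{22}=1/\omega_{rr},\qquad\det\nabla^2g=-\omega_{ss}/\omega_{rr}.$$
So $\nabla^2g>0$, and $\nabla g:\Omega\to P$ is a diffeomorphism.

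Take $r=-1$ and let $s\downarrow0$. The point $(s,\omega_r)$ tends to $(0,-1)$, while $g\to\frac12$, $g_2=-1$ and $g_1\to-\infty$. The value of the tangent plane at $(-1,1)\in\Omega$ therefore tends to $+\infty$. So some tangent planes do not support $g$.

We transfer this to $R^2$ by the diffeomorphisms
$$\Psi:R^2\to\Omega,\qquad\Psi(x)=\big(x_1,\ e^{x_2}-\chi(-x_1)e^{-x_2}\big),$$
$$\pi:R^2\to P,\qquad\pi(x^*)=(e^{x_1^*}+ix_2^*)^2,$$
where $R^2$ is identified with the complex plane. Put
$$F=\langle\pi(x^*),\Psi(x)\rangle-\xi^*,\qquad f=g\circ\Psi .$$
The invertible matrix $\Psi_x^T$ fixes the first axis pointwise, so it maps $P$ onto $P$. Hence $\mathscr F\in\mathbf G$, and $\theta\mapsto(F,F_x)$ has range $R\times P$ for every $x$.

The $\mathscr F$-gradient $x_f^*=\pi^{-1}\circ\nabla g\circ\Psi$ is a diffeomorphism of $R^2$, and $H=\Psi_x^T(\nabla^2g)\Psi_x>0$. Yet $f$ is not $\mathscr F$-convex. For $n>2$, add $\sum_{i>2}x_i^*x_i$ to $F$ and $\frac12\sum_{i>2}x_i^2$ to $f$.

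To obtain a valid statement we use the following lemma. The use of a range of penalty parameters is borrowed from the monotonicity method of Struwe (1988).

**6.2 LEMMA.** *Let $\psi,\rho\in C^1(R^n)$ vanish at $z$, and let $\rho(x)\to\infty$ as $|x|\to\infty$. Suppose that for each $\varepsilon\in(0,\varepsilon_0]$ the function $\psi+\varepsilon\rho$ has a strict local minimum at $z$ and no other critical point. Then $\psi\ge0$.*

PROOF. Fix $0<\varepsilon<\varepsilon_0$, and put $u=\psi+\varepsilon\rho$ and $u_0=\psi+\varepsilon_0\rho$. At each $x\ne z$ the segment joining $\nabla u$ to $\nabla u_0$ misses the origin. By separation and a partition of unity, there is a smooth vector field $W$ on $R^n\setminus\{z\}$ with
$$\langle\nabla u,W\rangle<0,\qquad\langle\nabla u_0,W\rangle<0.$$

Take a closed ball about $z$ on which $u>0$ except at $z$. Let $N$ be the part of the ball where $u$ is less than its minimum on the bounding sphere. Let $G$ consist of $N$ and all points whose forward orbit under $W$ reaches $N$. Orbits do not leave $N$. Hence $G$ is open and forward invariant, and $u\ge0$ on $G$.

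Suppose that $x\in\partial G$. By continuous dependence its forward orbit lies in $\bar G\setminus N$. Along this orbit $u\ge0$, so
$$(\varepsilon_0-\varepsilon)\rho=u_0-u\le u_0(x).$$
The orbit thus stays in a compact subset of $R^n\setminus\{z\}$. It exists for all time, and $u$ decreases along it at a rate bounded away from zero. This contradicts $u\ge0$.

So $G=R^n$ and $u\ge0$ everywhere. Now let $\varepsilon\downarrow0$. □

For fixed $z$ define the following functions of $x$, in which $\theta=\theta_f(x)$:
$$y=x_f^*(x),\qquad\mu=m(\theta;z),\qquad q=Q(\theta;z)-Q(\theta;x),$$
$$B=Q_{x^*}(\theta;z)-Q_{x^*}(\theta;x)+\big(Q_{\xi^*}(\theta;z)-Q_{\xi^*}(\theta;x)\big)Q(\theta;x)^T.$$

**6.3 THEOREM.** *Let $\mathscr F\in\mathbf G$, $f\in C^2(R^n)$ and $f\approx\mathscr F$. Let $Q(\theta;\cdot)$ be one to one for every $\theta\in\Theta_f$. Suppose that for each $z$*
$$\liminf_{|x|\to\infty}\ \mu\,(1+|y|)\,|q|>0, \tag{6.1}$$
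*and that, as $|x|\to\infty$, either*

(a) *$|y|\to\infty$, or*

(b) *$(1+|y|)|q|\to\infty$ and $\|B\|=O(\mu|q|^2)$.*

*Then $f$ is $\mathscr F$-convex in $R^n$ if and only if $H\ge0$. If $H>0$, then $f$ is strictly $\mathscr F$-convex and $x_f^*$ is one to one.*

PROOF. Necessity is in §3.1. Assume $H\ge0$, fix $z$, and put $\psi(x)=f(z)-F(\theta_f(x);z)$. We must show that $\psi\ge0$.

Differentiating the tangency equations in a direction $v$ shows that Lemma 3.3 applies to $\dot\theta=(D\theta_f)v$, with $b=Hv$. Put
$$M=m^{-1}Q_x^{-T}HQ_x^{-1}\ge0,$$
with $m$ and $Q_x$ evaluated at $(\theta_f(x);x)$. Then (3.4) and (3.5) give
$$Dy=MQ_x,\qquad Dq=-Q_x+B\,Dy,\qquad\nabla\psi=-\mu\,Q_x^TMq. \tag{6.2}$$

The function $q$ vanishes only at $z$, where $Dq=-Q_x$ is nonsingular. So on each compact set $|q|\ge c|x-z|$ for some $c>0$.

We shall find a $C^1$ function $R(y,s)$, with $R_s>0$, such that $\rho=R(y,|q|^2)$ has three properties:

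1. $\rho(z)=0$, and $\rho\ge c'|x-z|^2$ near $z$ for some $c'>0$.
2. $\rho\to\infty$ as $|x|\to\infty$.
3. The vector $\gamma=R_y+2R_sB^Tq$ satisfies $\langle\gamma,q\rangle\le C\mu|q|^2$ in $R^n$ for some $C>0$.

Suppose that this has been done. By (6.2), $\nabla\rho=Q_x^T(M\gamma-2R_sq)$. At a critical point of $\psi+\varepsilon\rho$ we therefore have
$$M(\mu q-\varepsilon\gamma)=-2\varepsilon R_sq .$$
Taking the scalar product with $\mu q-\varepsilon\gamma$ and using $M\ge0$, we get
$$\mu|q|^2\le\varepsilon\langle\gamma,q\rangle\le\varepsilon C\mu|q|^2.$$
For $0<\varepsilon\le1/(2C)$ this forces $q=0$, that is, $x=z$.

By Taylor's formula,
$$\psi(x)=\tfrac12\langle H(x)(z-x),z-x\rangle+o(|x-z|^2).$$
So $z$ is a strict local minimum of $\psi+\varepsilon\rho$, and Lemma 6.2 gives $\psi\ge0$.

It remains to construct $R$. In both cases properties 1 and 2 will be evident.

*Case* (a). Since $y$ is proper, there is a continuous nondecreasing function $\Lambda\ge1$ with
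$$|y||q|+\|B\|\le\mu\,\Lambda(|y|^2).$$
Put $\beta(t)=\int_t^\infty e^{-\sigma}\Lambda(\sigma)^{-1}d\sigma$, so that $0<\beta\le1/\Lambda$ and $|\beta'|\le1/\Lambda$ on $[0,\infty)$. With $y_0=x_f^*(z)$, take
$$R=\log(1+|y-y_0|^2)+\beta(|y|^2)\,s.$$
Then
$$\langle\gamma,q\rangle\le\frac{2|y-y_0||q|}{1+|y-y_0|^2}+2\mu|q|^2.$$
The first term is $O(\mu|q|^2)$ at infinity by (6.1). The same bound holds on compact sets, since there $|y-y_0|=O(|x-z|)=O(|q|)$.

*Case* (b). Take $R=\log(1+\lambda s)$ with $\lambda=1+|y|^2$. Then
$$\langle\gamma,q\rangle\le2|q|^2\,\frac{|y||q|+\lambda\|B\|}{1+\lambda|q|^2}.$$
The fraction is continuous in $x$. For $x\neq z$ it is at most $\lambda^{-1/2}|q|^{-1}+\|B\||q|^{-2}$, which is $O(\mu)$ at infinity by (6.1) and (b). So property 3 holds.

Finally, let $H>0$. If $\psi(x)=0$, then $x$ minimizes $\psi$, so $Mq=0$ by (6.2), and $x=z$. Thus $f$ is strictly $\mathscr F$-convex, and $x_f^*$ is one to one by §3.1. □

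Condition (a) is the properness assumed by Ben-Tal and Ben-Israel. Condition (6.1) is of the type introduced by Cerami (1978). It cannot be omitted in case (a), since the charts in Example 6.1 are one to one. Case (b) gives families for which nothing need be assumed about $f$ at infinity.

**6.4 COROLLARY.** *Let $\mathscr F$ be the additive family (2.1), with $\Theta=R^n\times R$ and $\phi\in C^2(R^n\times R^n)$. Suppose that $\phi_{xx^*}$ is invertible and that*
$$\|\phi_{xx^*}^{-1}\|\le C,\qquad\|\phi_{x^*x^*}\|\le C(1+|x|^2).$$
*Then a function $f\in C^2(R^n)$ is $\mathscr F$-convex if and only if $H\ge0$.*

PROOF. By Hadamard's theorem (Ortega and Rheinboldt (1970), 5.3.10), a $C^1$ mapping of $R^n$ whose Jacobian has a uniformly bounded inverse is a diffeomorphism onto $R^n$. Its inverse is then Lipschitz.

Applied to $x^*\mapsto\phi_x$, this gives $\mathscr F\in\mathbf G$ and $f\approx\mathscr F$. Applied to $x\mapsto\phi_{x^*}=Q$, it shows that the charts are one to one and that $|q|\ge|x-z|/C$. As $\mu=1$ and $\|B\|=O(|x|^2)$, Theorem 6.3(b) applies. □

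**6.5 EXAMPLE.** The corollary covers $\phi=\langle x^*,x\rangle+\kappa(x^*,x)$ whenever $\kappa\in C^2$ has bounded second derivatives and $\sup\|\kappa_{xx^*}\|<1$. For $\kappa=\frac12\sin x_1^*\sin x_2$ we get $A_{22}=-\frac12\sin p_1\sin x_2$, so A3w fails.

We do not know whether, for general $\mathscr F\in\mathbf G$, the growth conditions of Theorem 6.3 can be replaced by $\theta$-convexity of $R^n$ for all $\theta$.
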